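\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,mathpartir}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\prhl}{\textsf{pRHL}}
\newcommand{\xprhl}{\ensuremath{{\times}\mathsf{pRHL}}}
\newcommand{\rn}[1]{\textup{[\textsc{#1}]}}
\newcommand{\sem}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\Skip}{\mathbf{skip}}
\newcommand{\Abort}{\mathbf{abort}}
\newcommand{\rnd}{\xleftarrow{\$}}
\newcommand{\Ift}[2]{\mathbf{if}\ #1\ \mathbf{then}\ #2}
\newcommand{\Ife}[3]{\Ift{#1}{#2}\ \mathbf{else}\ #3}
\newcommand{\While}[2]{\mathbf{while}\ #1\ \mathbf{do}\ #2}
\newcommand{\J}[5]{\{#1\}\ #2\sim #3\ \{#4\}\leadsto #5}
\newcommand{\eqv}[3]{#1\vdash #2\equiv #3}
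\DeclareMathOperator{\supp}{supp}

\title{Probabilistic Product Programs are Sound by Park Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\emph{Probabilistic product programs} run two programs together with
correlated randomness. The logic \xprhl{} of Barthe, Gr\'egoire, Hsu and
Strub builds such products for programs with discrete sampling, and its
soundness theorem says that every product it builds outputs a coupling of the
two original outputs. The hard case is a rule that lets two loops advance at
different speeds. The existing written proofs treat this rule through finite
unrollings of the loops.

We give a short, self-contained proof that never matches unrollings of one
loop against another. Its only tool for loops is Park induction, the standard
rule for upper bounds. The left loop supplies an invariant that bounds the
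product. Conversely, the product supplies an invariant that bounds the left
loop, once we take an infimum over the variables that the left loop cannot
see. The proof covers every rule of the logic, permits arbitrary expressions
as iteration counts, and assumes no termination beyond the premises of the
loop rule.
\end{abstract}

\paragraph*{Keywords}
Probabilistic Couplings, Product Programs, Relational Hoare Logic, Fixed-Point
Induction.

\section{Introduction}

A \emph{coupling} realizes two random processes in one experiment, so that
their outcomes can be compared sample by sample~\cite{Lindvall}. The two
processes need not share a clock. To compare two tokens that jump forward by
random amounts, for instance, we may always move the token that is behind, and
move both together once they meet. Such a construction carries a proof
obligation: each token, watched alone, must end up distributed as if the other
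did not exist.

Program logics can discharge this obligation once and for all. Derivations in
the relational logic \prhl~\cite{BGZ09} establish that couplings
exist~\cite{BEGHSS15}. Barthe, Gr\'egoire, Hsu and Strub~\cite{BGHS17} went
further with \xprhl, whose derivations produce a \emph{product program} that
samples from the coupling. Their rule for loops accommodates schedules like
the one above. In each round the product advances the left loop, the right
loop, or both loops by several iterations. Their soundness
theorem~\cite[Theorem~7]{BGHS17}, on which the applications of the logic rest,
says that the product always has the intended marginals and satisfies its
post-condition.

The difficulty is that $n$ rounds of the product correspond to no fixed number
of iterations of either loop, and that all three loops may diverge. Barthe et
al.\ verify the theorem in Coq and sketch part of the argument, an induction
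on the number of unrollings of the left loop. Hsu's
thesis~\cite[Appendix~A]{Hsu17} gives a written proof for a variant of the
logic, also using finite unrollings.

We avoid counting iterations. Fix an event about the left variables. Let $h$
be its probability after the left loop and $v$ its probability after the
product, both as functions of the initial memory. We want $v=h$. Park
induction~\cite{Park69} says that a loop is bounded above by any function that
bounds it on exit and does not increase, in expectation, over one iteration.
Applied to the product, it gives $v\le h$ at once. For $h\le v$ we would like
to apply it to the left loop, but $v$ is not an invariant of that loop, since
it also depends on the right memory. So we take \emph{the infimum of $v$ over
all related right memories}. A second infimum, over an iteration counter,
deals with rounds that run several iterations. The result is an invariant of
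the left loop, and Park induction applies again.

\paragraph*{Summary of contributions}
\begin{itemize}
\item We give a complete proof of the soundness of \xprhl{}
  (Theorem~\ref{thm:sound}) from Park induction and one short consequence of
  it. The setting is the original one: discrete sampling, possibly diverging
  loops, and two programs over disjoint variables. The theorem is due to
  Barthe et al.; our contribution is the argument for loops.
\item We read off from the proof what happens under two relaxations of the
  loop rule (\S\ref{sec:app}). In particular, deleting one of its two
  termination premises leaves one marginal exact and turns the other into an
  inequality.
\end{itemize}

\section{Preliminaries}

We first recall the probabilistic notions that appear in the theorem.

\begin{definition}
A (discrete) \emph{sub-distribution} on a set $A$ is a function
$\mu:A\to[0,1]$ whose \emph{weight} $\sum_a\mu(a)$ is at most $1$. Its
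\emph{support} $\supp(\mu)$ is the countable set where it is nonzero. We write
$\mathbf 1_a$ for the point mass at $a$.
\end{definition}

\begin{definition}
A sub-distribution $\mu$ on $A_1\times A_2$ is a \emph{coupling} of $\mu_1$
and $\mu_2$ if these are its \emph{marginals}:
$\sum_{a_2}\mu(a_1,a_2)=\mu_1(a_1)$ and $\sum_{a_1}\mu(a_1,a_2)=\mu_2(a_2)$.
If also $\supp(\mu)\subseteq R$, we write
$\mu\blacktriangleleft_R\langle\mu_1\mathbin{\&}\mu_2\rangle$.
\end{definition}

\section{Product Programs}

The language and the rules below are those of~\cite{BGHS17}. The proof is in
\S\ref{sec:sound}.

\subsection{Language}

Commands are built from variables $x$, expressions $e$ and distribution
expressions $g$:
\[
c ::= \Skip \mid \Abort \mid x\gets e \mid x\rnd g \mid c;c
  \mid \Ife{e}{c}{c} \mid \While{e}{c}.
\]
A \emph{memory} $m$ gives a value to every variable, and a command maps $m$ to
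a sub-distribution $\sem{c}{m}$ on memories. It is convenient to describe
$\sem{c}{m}$ through \emph{expectations}, that is, functions $u$ from memories
to $[0,1]$~\cite{Kozen85,MM05}. Put
\[
c[u](m)\triangleq\sum_{m'}\sem{c}{m}(m')\,u(m').
\]
Indicator functions $u$ recover $\sem{c}{m}$. In this notation the semantics
reads
\begin{gather*}
\Skip[u]=u,\qquad \Abort[u]=0,\qquad (c;c')[u]=c[c'[u]],\\
(x\gets e)[u](m)=u(m[x:=\sem{e}{m}]),\qquad
(x\rnd g)[u](m)=\textstyle\sum_a\sem{g}{m}(a)\,u(m[x:=a]),\\
(\Ife{e}{c}{c'})[u]=c[u]\text{ on }e,\text{ and }c'[u]\text{ on }\neg e.
\end{gather*}
Here ``on $\Phi$'' means at every memory satisfying $\Phi$. A loop
$W=\While{b}{c}$ is the limit of its truncations, so $W[f]$ is the limit of
the increasing sequence of \emph{iterates} given by $f_0=0$, $f_{n+1}=f$ on
$\neg b$, and $f_{n+1}=c[f_n]$ on $b$. By monotone convergence,
\begin{equation}\label{eq:fix}
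W[f]=f\ \text{ on }\neg b,\qquad W[f]=c[W[f]]\ \text{ on }b.
\end{equation}

We say that $c$ \emph{leads from $\Phi$ into $\Psi$} if
$\supp(\sem{c}{m})\subseteq\Psi$ for all $m\vDash\Phi$. In that case $u\le u'$
on $\Psi$ implies $c[u]\le c[u']$ on $\Phi$. We call $c$
\emph{$\Phi$-lossless} if $\sem{c}{m}$ has weight $1$ for all $m\vDash\Phi$. A
command never changes a variable that it does not mention. If $c$ mentions
only variables in $X$ and $u$ depends only on $X$, then $c[u]$ depends only on
$X$.

Finally, for an integer expression $k$ and a fresh counter $\imath$, the
\emph{block} $c^{b,k}$ is
\[
\imath\gets0;\ \While{(\imath<k)\land b}{(c;\ \imath\gets\imath+1)}.
\]
The bound $k$ is evaluated anew at each test, so a block can diverge even if
$c$ always terminates.

\subsection{Proof System}

A judgment $\J{\Phi}{c_1}{c_2}{\Psi}{c}$ proposes $c$ as a product of $c_1$
and $c_2$. It is formed relative to disjoint sets $X_1$ and $X_2$ of
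\emph{left} and \emph{right} variables. The command $c_i$ mentions only $X_i$,
so $c_1$ and $c_2$ are separable in the sense of~\cite{BGHS17}, and assertions
mention only $X_1\cup X_2$.

The rules are in Figure~\ref{fig:rules}, and the program equivalence that they
use is in Figure~\ref{fig:equiv}. We spell out a scoping convention that is
implicit in~\cite{BGHS17}. The premises of a rule have the same sets $X_i$ as
its conclusion, except that the premise of \rn{While} relating two blocks adds
their fresh counters to $X_1$ and $X_2$ respectively. Outside the derivation
of that premise, the counters are scratch variables of the product and belong
to neither marginal.

\begin{definition}[Valid judgment]
The judgment $\J{\Phi}{c_1}{c_2}{\Psi}{c}$ is \emph{valid} if for every
$m\vDash\Phi$, with restrictions $m_i$ to $X_i$, the output of $c$ on
$X_1\cup X_2$ satisfies
$\sem{c}{m}\blacktriangleleft_\Psi
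\langle\sem{c_1}{m_1}\mathbin{\&}\sem{c_2}{m_2}\rangle$.
\end{definition}

Call an expectation \emph{left} if it depends only on $X_1$, and \emph{right}
if it depends only on $X_2$. Validity then says exactly that $c$ leads from
$\Phi$ into $\Psi$ and that, on $\Phi$,
\[
c[u]=c_1[u]\ \text{ for all left }u,\qquad
c[u]=c_2[u]\ \text{ for all right }u.
\]

\begin{figure}[t]
\small
\begin{mathpar}
\inferrule*[left=Conseq]
  {\J{\Phi}{c_1}{c_2}{\Psi}{c}\\ \Phi'\Rightarrow\Phi\\ \Psi\Rightarrow\Psi'}
  {\J{\Phi'}{c_1}{c_2}{\Psi'}{c}}
\and
\inferrule*[left=False]{ }{\J{\bot}{c_1}{c_2}{\Psi}{\Skip}}
\and
\inferrule*[left=Struct]
  {\J{\Phi}{c_1}{c_2}{\Psi}{c}\\ \eqv{\Phi}{c_1}{c_1'}\\
   \eqv{\Phi}{c_2}{c_2'}\\ \eqv{\Phi}{c}{c'}}
  {\J{\Phi}{c_1'}{c_2'}{\Psi}{c'}}
\and
\inferrule*[left=Case]
  {\J{\Phi\land e}{c_1}{c_2}{\Psi}{c}\\
   \J{\Phi\land\neg e}{c_1}{c_2}{\Psi}{c'}}
  {\J{\Phi}{c_1}{c_2}{\Psi}{\Ife{e}{c}{c'}}}
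\and
\inferrule*[left=Assg]{ }
  {\J{\Psi[e_1/x_1,e_2/x_2]}{x_1\gets e_1}{x_2\gets e_2}{\Psi}
     {x_1\gets e_1;\,x_2\gets e_2}}
\and
\inferrule*[left=Rand]
  {\forall m\vDash\Phi.\ \sem{g}{m}
   \blacktriangleleft_{\{(a_1,a_2)\,\mid\, m[x_1:=a_1,x_2:=a_2]\vDash\Psi\}}
   \langle\sem{g_1}{m}\mathbin{\&}\sem{g_2}{m}\rangle}
  {\J{\Phi}{x_1\rnd g_1}{x_2\rnd g_2}{\Psi}{(x_1,x_2)\rnd g}}
\and
\inferrule*[left=Seq]
  {\J{\Phi}{c_1}{c_2}{\Xi}{c}\\ \J{\Xi}{c_1'}{c_2'}{\Psi}{c'}}
  {\J{\Phi}{c_1;c_1'}{c_2;c_2'}{\Psi}{c;c'}}
\end{mathpar}
\[
\textsc{While}\ \
\frac{\begin{array}{c}
\Psi\Rightarrow k_1>0\land k_2>0\qquad
\Psi\Rightarrow(e_1\lor e_2)=e\qquad
\Psi\land e\Rightarrow\text{exactly one of }p_0,p_1,p_2\\[2pt]
\Psi\land p_0\land e\Rightarrow e_1=e_2\qquad
\Psi\land p_1\land e\Rightarrow e_1\qquad
\Psi\land p_2\land e\Rightarrow e_2\\[2pt]
\While{e_1\land p_1}{c_1}\ \text{ and }\ \While{e_2\land p_2}{c_2}\
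\text{ are $\Psi$-lossless}\\[2pt]
\J{\Psi\land p_0}{c_1^{e_1,k_1}}{c_2^{e_2,k_2}}{\Psi}{c_0}\\[2pt]
\J{\Psi\land e_1\land p_1}{c_1}{\Skip}{\Psi}{c_1}\qquad
\J{\Psi\land e_2\land p_2}{\Skip}{c_2}{\Psi}{c_2}
\end{array}}
{\begin{array}{c}
\{\Psi\}\ \While{e_1}{c_1}\sim\While{e_2}{c_2}\
\{\Psi\land\neg e_1\land\neg e_2\}\\
{}\leadsto\While{e}{(\Ife{p_0}{c_0}{\Ife{p_1}{c_1}{c_2}})}
\end{array}}
\]
\caption{Proof rules of \xprhl~\cite{BGHS17}}\label{fig:rules}
\end{figure}

\begin{figure}[t]
\small
\begin{mathpar}
\eqv{\Phi}{c}{c}\and
\eqv{\Phi}{x\rnd\mathbf 1_x}{\Skip}\and
\eqv{\Phi}{c;\Skip}{c}\and
\eqv{\Phi}{\Skip;c}{c}\and
\inferrule{\eqv{\Phi}{c}{c'}}{\eqv{\Phi}{c'}{c}}\and
\inferrule{\Phi\Rightarrow x=e}{\eqv{\Phi}{x\gets e}{\Skip}}\and
\inferrule{\eqv{\Phi}{c}{c'}}{\eqv{\Phi}{c;d}{c';d}}\and
\inferrule{\eqv{\top}{d}{d'}}{\eqv{\Phi}{c;d}{c;d'}}\and
\inferrule{\Phi\Rightarrow e}{\eqv{\Phi}{\Ife{e}{c}{d}}{c}}\and
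\inferrule{\Phi\Rightarrow\neg e}{\eqv{\Phi}{\Ife{e}{c}{d}}{d}}\and
\inferrule{\eqv{\Phi\land e}{c}{c'}\\ \eqv{\Phi\land\neg e}{d}{d'}}
  {\eqv{\Phi}{\Ife{e}{c}{d}}{\Ife{e}{c'}{d'}}}\and
\inferrule{\eqv{e}{c}{c'}}{\eqv{\Phi}{\While{e}{c}}{\While{e}{c'}}}\and
\eqv{\Phi}{\While{e}{c}}{\Ife{e}{(c;\While{e}{c})}{\Skip}}
\end{mathpar}
\caption{Equivalence rules~\cite{BGHS17}}\label{fig:equiv}
\end{figure}

\subsection{Soundness}\label{sec:sound}

We need two facts about a single loop $W=\While{b}{c}$. The first is
classical.

\begin{lemma}[Park induction~\cite{Park69}]\label{lem:park}
Suppose that $c$ leads from $I\land b$ into $I$.
\begin{itemize}
\item[(a)] If $f\le u$ on $I\land\neg b$ and $c[u]\le u$ on $I\land b$, then
  $W[f]\le u$ on $I$.
\item[(b)] $W$ leads from $I$ into $I\land\neg b$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The bound $f_n\le u$ on $I$ holds for $f_0=0$ and passes from each iterate
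to the next. (b) Apply (a) with $u=0$ and with $f$ the indicator of the
complement of $I\land\neg b$.
\end{proof}

The second fact extends Park induction to blocks. For $j\in\mathbb N$, let
$B_j$ be the block $c^{b,k}$ with its counter initialized to $j$ instead of
$0$. If $u$ does not depend on the counter, then \eqref{eq:fix} gives
\begin{equation}\label{eq:block}
B_j[u]=c[B_{j+1}[u]]\ \text{ on }b\land(j<k),\qquad
B_j[u]=u\ \text{ elsewhere}.
\end{equation}

\begin{lemma}\label{lem:block}
Let $f$ and $u$ be expectations that do not depend on the counter.
\begin{itemize}
\item[(a)] $B_0[W[f]]\le W[f]$.
\item[(b)] If $f\le u$ on $\neg b$ and $\min(c[u],c[B_1[u]])\le u$ on $b$,
  then $W[f]\le u$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The expectation $W[f]$ ignores the counter and satisfies $c[W[f]]=W[f]$ on
$b$. Apply Lemma~\ref{lem:park}(a) to the loop in $B_0$, with $I=\top$ and
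both expectations equal to $W[f]$.

(b) Let $\ell\triangleq\inf_jB_j[u]$. Choosing $j\ge k$ at each memory shows
$\ell\le u$. On $\neg b$ we have $\ell=u\ge f$. On $b$, the expectation
$c[\ell]$ is at most $c[u]$ and at most every $c[B_{j+1}[u]]$, so by
hypothesis it is also at most $u$. By \eqref{eq:block} it is therefore at most
every $B_j[u]$, that is, $c[\ell]\le\ell$ on $b$. Lemma~\ref{lem:park}(a) with
$I=\top$ gives $W[f]\le\ell\le u$.
\end{proof}

\begin{theorem}[Soundness~\cite{BGHS17}]\label{thm:sound}
All judgments derivable by the rules of Figures~\ref{fig:rules}
and~\ref{fig:equiv} are valid.
\end{theorem}
\begin{proof}
We show that each rule takes valid premises to a valid conclusion. The two
marginals are symmetric, so we treat the left one.

\medskip\noindent\textbf{The rule \rn{While}.}
Let $w_1=\While{e_1}{c_1}$, let $B_j$ be its blocks with bound $k_1$, and let
$w=\While{e}{d}$ be the product. On $\Psi\land e$ exactly one $p_i$ holds, and
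then $d$ runs $c_i$. By the premises, $d$ leads from $\Psi\land e$ into
$\Psi$, and on $\Psi\land e$ every left expectation $u$ satisfies
\begin{equation}\label{eq:cases}
\begin{array}{lll}
\text{if }p_0: & e_1\text{ holds and} & d[u]=B_0[u]=c_1[B_1[u]],\\
\text{if }p_1: & e_1\text{ holds and} & d[u]=c_1[u],\\
\text{if }p_2: & e_2\text{ holds and} & d[u]=u.
\end{array}
\end{equation}
In the first line, $e_1$ follows from $e_1\lor e_2$ and $e_1=e_2$, and the
last equality is \eqref{eq:block} with $k_1>0$. By Lemma~\ref{lem:park}(b),
$w$ leads from $\Psi$ into $\Psi\land\neg e$, which is the post-condition. Now
fix a left expectation $f$. We must show that $h\triangleq w_1[f]$ and
$v\triangleq w[f]$ agree on $\Psi$.

\smallskip\emph{Proof that $v\le h$.}
The expectation $h$ is left, and $h=f$ on $\Psi\land\neg e$. In each line of
\eqref{eq:cases} we have $d[h]\le h$, by Lemma~\ref{lem:block}(a) in the first
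and by \eqref{eq:fix} in the second. Lemma~\ref{lem:park}(a) gives $v\le h$ on
$\Psi$.

\smallskip\emph{Proof that $h\le v$.}
Define two left expectations, with $\inf\emptyset=1$:
\[
u(m)\triangleq\inf\{v(m')\mid m'\vDash\Psi\text{ and }m'=m\text{ on }X_1\},
\qquad
t\triangleq\begin{cases}
f&\text{on }\neg e_1,\\
\min(c_1[u],c_1[B_1[u]])&\text{on }e_1.
\end{cases}
\]
Thus $u$ is the greatest left expectation with $u\le v$ on $\Psi$. It suffices
to show $t\le v$ on $\Psi$. Indeed, then $t\le u$, so
Lemma~\ref{lem:block}(b) gives $h\le u$, and hence $h\le v$ on $\Psi$.

Consider first a memory in $\Psi\land\neg(e_2\land p_2)$. If $e$ fails there,
then $v=f=t$. Otherwise one of the first two lines of \eqref{eq:cases}
applies, and $v=d[v]\ge d[u]\ge t$.

To reach the rest of $\Psi$, let $s\triangleq\While{e_2\land p_2}{c_2}$. On
$\Psi\land e_2\land p_2$ the guard $e$ holds and $d$ runs $c_2$, so there
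$c_2$ leads into $\Psi$ and $c_2[v]=v$. By Lemma~\ref{lem:park}, $s[v]\le v$
on $\Psi$, and $s$ leads from $\Psi$ into the memories just considered. Hence
on $\Psi$,
\[
v\ \ge\ s[v]\ \ge\ s[t]\ =\ t,
\]
where the equality holds because $s$ is $\Psi$-lossless and changes no left
variable.

\medskip\noindent\textbf{The other rules.}
\rn{False} is vacuous, and \rn{Conseq} is immediate from the definition of
validity. For \rn{Case}, use at each memory the premise selected by $e$. In
\rn{Assg}, $x_1$ does not occur in $e_2$, so the product outputs the single
memory $m[x_1:=\sem{e_1}{m},x_2:=\sem{e_2}{m}]$, which satisfies $\Psi$ and
has the required restrictions. In \rn{Rand}, the product outputs
$m[x_1:=a_1,x_2:=a_2]$ with $(a_1,a_2)$ drawn from $\sem{g}{m}$. The premise
says that this memory satisfies $\Psi$ and that $a_i$ has law $\sem{g_i}{m}$.

In \rn{Seq}, the product leads from $\Phi$ through $\Xi$ into $\Psi$. If $u$
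is left then so is $c_1'[u]$, and the two premises give
$c[c'[u]]=c[c_1'[u]]=c_1[c_1'[u]]$ on $\Phi$.

For \rn{Struct}, it suffices that $\eqv{\Phi}{c}{c'}$ implies $c[u]=c'[u]$ on
$\Phi$ for all $u$. This follows by induction on the equivalence. The last
rule of Figure~\ref{fig:equiv} is \eqref{eq:fix}. In the rule before it the
two bodies agree on $e$, so the two loops are defined by the same recurrence.
Each remaining rule follows directly from the semantics of its construct.
\end{proof}

\section{Application: Relaxing the Loop Rule}\label{sec:app}

The proof uses each premise of \rn{While} in an identifiable place, which
makes variants of the rule easy to check. We give two. Neither is needed for
Theorem~\ref{thm:sound}.

\subsection{Arbitrary One-Sided Products}

As printed in~\cite{BGHS17}, the last two premises of \rn{While} have the loop
bodies themselves as products. This is inessential.

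\begin{proposition}
Theorem~\ref{thm:sound} remains true if those two premises may have arbitrary
products $d_1$ and $d_2$, which then replace $c_1$ and $c_2$ in the product
loop. All other premises are unchanged.
\end{proposition}
\begin{proof}
The equations \eqref{eq:cases} still hold. We repeat the proof with
$s'\triangleq\While{e_2\land p_2}{d_2}$ in place of $s$, and need only check
that $s'[t]=t$ on $\Psi$. From $\Psi\land e_2\land p_2$, the command $d_2$
leads into $\Psi$, keeps the left memory fixed, and has the right marginal of
$c_2$. So it agrees there with $c_2$ on all expectations that depend only on
$X_1\cup X_2$. The iterates of $s[t]$ are of this kind, so by induction they
agree on $\Psi$ with those of $s'[t]$. Thus $s'[t]=s[t]=t$ on $\Psi$.
\end{proof}

\subsection{Dropping a Termination Premise}

For the left marginal we used losslessness once, and only for the right loop.
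Keeping just that premise gives a logic whose products sample from
left-partial couplings, in the terminology of~\cite{Clutch}.

\begin{proposition}
Delete from \rn{While} the premise that $\While{e_1\land p_1}{c_1}$ is
$\Psi$-lossless. If $\J{\Phi}{c_1}{c_2}{\Psi}{c}$ is derivable in the
resulting system, then $c$ leads from $\Phi$ into $\Psi$, and on $\Phi$ we
have $c[u]=c_1[u]$ for all left $u$ and $c[u]\le c_2[u]$ for all right $u$.
\end{proposition}
\begin{proof}
We use induction on the derivation. The arguments for the support and the left
marginal use neither the deleted premise nor the right marginals of the
premise judgments, so they are unchanged. For right expectations in
\rn{While}, the mirror image of \eqref{eq:cases} holds with $d[u]\le$ in place
of $d[u]=$, which is all that the proof of $v\le h$ needs. In \rn{Seq} the two
equalities become inequalities by monotonicity. The other cases are as before.
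\end{proof}

\section{Related Work}

The closest work is the original proof by Barthe et al.~\cite{BGHS17}. We keep
three of its ideas: the induction on derivations, the split into two
inequalities, and running the right loop to completion while the left loop
waits. Their sketch treats the inequality $h\le v$, by bounding the $n$th
truncation of the left loop for every $n$. In the case $p_0$ it relies on a
further fact, not proved there: finishing a block cannot lower the value of a
truncation. This is a lower bound on an inner loop that may itself diverge.
Our two infima replace both the induction on $n$ and this auxiliary bound.
Hsu~\cite[Appendix~A]{Hsu17} proves soundness in an eleven-page appendix, for
a presentation with more primitive rules, and handles loops through finite
approximants. Our comparison is with the written arguments. We have not
examined the Coq development, and our proof is not mechanized.

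Our ingredients are standard. Expectation transformers are due to
Kozen~\cite{Kozen85} and were developed by McIver and Morgan~\cite{MM05}.
Passing to the greatest function of the visible variables below a given one is
a Galois connection of the kind used in abstract interpretation~\cite{CC79}.
Ndukwu and McIver~\cite{NM10} study abstraction of probabilistic programs in
terms of expectations. We are not aware of an earlier use of this device to
justify an asynchronous coupling rule. Hark et al.~\cite{Hark20} explain why
inductive \emph{lower} bounds on probabilistic loops need extra hypotheses. We
need no such rule, since our lower bound on the product is obtained as an
upper bound on the left loop.

Expectations appear in other relational logics. Aguirre et
al.~\cite{Aguirre21} give a relational pre-expectation calculus, with
asynchronous rules under almost-sure termination assumptions. Sun, Kulicki and
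Jiang~\cite{SKJ} use Strassen's theorem to reduce \prhl{} judgments to
inequalities between expectations, and obtain a relatively complete calculus.
Their judgments assert that some coupling exists, whereas
Theorem~\ref{thm:sound} concerns the output of a given product. For programs
without probability, rules that align loops conditionally are studied by
Nagasamudram and Naumann~\cite{NN21} and, algebraically, by Antonopoulos et
al.~\cite{BiKAT}.

\section{Conclusion and Future Directions}

The asynchronous loop rule of \xprhl{} is sound because the product and each
original loop supply Park invariants for one another. The invariant in the
harder direction is obtained by minimizing over the other program's memory and
over the block counter.

It would be useful to mechanize this argument and compare it with the existing
formalization. Continuous distributions would need more care: the infimum
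defining $u$ could then range over uncountably many memories, and need not be
Borel measurable.

\end{document}
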